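# The Jacobian Spectrum and Condition Number of Arbitrarily Deep DenseNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense connections are believed to make a deep network as stable as a shallow one. Existing explanations control only averages of the Jacobian spectrum, so they neither identify that shallow network nor exclude directions in which the derivative explodes or vanishes. In this paper, we determine the spectrum of a randomly initialized convolutional dense block with rectifier activations, in the limit of many input channels with fixed growth rate and image size. The result includes the extreme singular values and holds at every depth, infinite depth included. It assumes neither freeness nor independence of the layer Jacobians. With ReLU and Kaiming initialization, all normalized singular values stay asymptotically in $[\sqrt3-\sqrt2,\sqrt3+\sqrt2]$. The condition number is therefore at most $5+2\sqrt6+o(1)$ at all depths simultaneously, and this constant is sharp. Moreover, up to scale, the infinitely deep block has the spectrum of the *inverse* of one ReLU layer with three times as many units as inputs. The proof uses a matrix-valued barrier, which handles both weight sharing and the dependence of the activation pattern on the weights.

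## 1 Introduction

Depth usually spoils the conditioning of a random network. Pennington et al. (2017) [1] show that the Jacobian spectrum of a serial ReLU network spreads without bound, with either Gaussian or orthogonal weights. Tarnowski et al. (2019) [2] and Ling et al. (2018) [3] obtain a nondegenerate limit for ResNets by shrinking the weights according to the depth.

DenseNet [4] uses no such shrinking. Chen et al. (2020) [5] explain its stability by their *shallow network trick*: each layer appends only a few channels, so the first spectrum-moment behaves as in a network with few layers. This leads us to ask: *which shallow network does a very deep DenseNet resemble, and does the resemblance extend to every singular value?*

There are three obstacles. The number of factors in the Jacobian is unbounded. The factors are dependent and share weights across positions. Finally, a fixed number of spectrum-moments cannot locate the extreme singular values. Our answers are summarized below.

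**Spectrum.** We find the limiting spectrum and both of its edges for every depth, rectifier and weight scale (Theorem 4.2). Gaussian, uniform and orthogonal initializations give the same limit.

**Conditioning.** We bound the singular values between all pairs of layers at once (Theorem 4.3). For ReLU with Kaiming initialization, the sharp bound on the condition number is $5+2\sqrt6\approx9.90$.

**Effective Depth.** At Kaiming initialization, the infinitely deep block has the same two spectrum-moments as one square layer. Its full spectrum is instead that of the inverse of a wider layer. At integer gain $a$, it is that of the inverse of an $a$-layer network (Proposition 5.1).

Table 1 lists our notations.

**Table 1. Default notations.**

| Symbol | Meaning |
|---|---|
| $\mathrm{Tr}$, $\mathrm{tr}$ | trace, normalized trace |
| $\Vert A\Vert$, $\Vert A\Vert_F$, $\Vert A\Vert_1$ | operator, Frobenius and trace norms |
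| $A\preceq B$ | $B-A$ is positive semidefinite |
| $n$, $\delta$, $m$ | input channels, growth rate, spatial positions |
| $c_l=n+l\delta$ | channels after $l$ layers |
| $\theta_l=n/c_l$ | share of input channels, with $\theta_\infty=0$ |
| $M_\mu(z)$ | $\int\frac{\lambda}{z-\lambda}\,d\mu(\lambda)$ |
| w.o.p. | with probability at least $1-C_pn^{-p}$ for every $p$ |

## 2 Related Work

### 2.1 Jacobians of Random Networks

**Serial and Residual Networks.** The spectra in [1], [2], [3] are computed with free probability, and Xiao et al. (2018) [6] extend this approach to serial convolutional networks. Yang (2020) [7] and Collins & Hayase (2021) [8] prove the required freeness at fixed depth. In our setting, the spectrum only changes macroscopically after order $n$ layers, so fixed-depth results do not apply.

**Densely Connected Networks.** Chen et al. [5] compute the first spectrum-moment of each dense layer. Bhardwaj et al. (2021) [9] bound mean singular values of layerwise Jacobians. Littwin et al. (2020) [10] bound the relative variance of the diagonal of the tangent kernel independently of depth, for fully-connected DenseNets with wide layers. These are the closest results we know. They give neither the end-to-end spectral law nor its edges.

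### 2.2 Techniques for Low-Rank Updates

**Barriers.** Batson et al. (2012) [11] control extreme eigenvalues by moving a barrier after each rank-one update, and Srivastava & Vershynin (2013) [12] randomize the method. Chafaï & Tikhomirov (2018) [13] reach the sharp Marchenko–Pastur edges by adding *regularity shifts*, an idea that we borrow. Their updates are independent and isotropic. Ours depend on the entire past, and our potential is a matrix.

**Urns and Symmetry.** A linear fully-connected Gaussian block with $\delta=1$ draws each new Jacobian row using the empirical second moments of the earlier rows. Garelli et al. (2024) [14] prove almost sure convergence of a closely related scheme in fixed dimension. Theorem 4.1 is a quantitative analogue for networks. We treat rectifiers by flipping the signs of the weights, as in Hanin & Nica (2020) [15].

## 3 Dense Blocks

### 3.1 Dynamic of the Gram Matrix

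Positions form a finite abelian group $\Lambda$ of size $m$, which corresponds to circular padding. The kernel offsets form a nonempty set $\mathcal K\subseteq\Lambda$. Taking $m=1$ gives a fully-connected network.

Let $f(u)=\alpha u$ for $u\ge0$ and $f(u)=\beta u$ for $u<0$. We absorb the weight scale into $f$ and put

$$t_1=\alpha^2,\qquad t_2=\beta^2,\qquad t_*=\max(t_1,t_2),\qquad a=\tfrac12(t_1+t_2)>0.$$

We call $a$ the *gain*. ReLU with Kaiming initialization has $(t_1,t_2)=(2,0)$.

**Definition 3.1 (Dense Block).** Given a deterministic input $x_0\in\mathbb R^{n\times\Lambda}$, let

$$x_{l+1}=\begin{bmatrix}x_l\\ f(K_lx_l)\end{bmatrix},\qquad [K_lx]_{j,p}=\frac1{\sqrt{c_l|\mathcal K|}}\sum_{i\le c_l}\sum_{r\in\mathcal K}w^{(l)}_{j,i,r}[x]_{i,p+r},$$

where $1\le j\le\delta$ and the weight vectors $w^{(l)}$ of different layers are independent.

Let $F_l=\mathrm{diag}\,f'(K_lx_l)$, $D_l=F_l^2$, $J_l=\partial x_l/\partial x_0$ and $G_l=J_l^TJ_l$. Then $G_0=I_{nm}$ and

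$$J_{l+1}=\begin{bmatrix}J_l\\F_lK_lJ_l\end{bmatrix},\qquad G_{l+1}=G_l+J_l^TK_l^TD_lK_lJ_l.\tag1$$

We normalize by

$$\hat G_l=G_l/Z_l,\qquad Z_l=\prod_{j<l}\Big(1+\frac{a\delta}{c_j}\Big)=\theta_l^{-a}\big(1+O(1/n)\big).\tag2$$

The first-moment condition of block dynamical isometry [5] is $a=1$. In that case $Z_l=c_l/n$ exactly, so the normalization only accounts for the growing dimension.

### 3.2 Discussion of Prerequisites

We assume the following for each $w=w^{(l)}$.

- **(P1)** $w$ and $-w$ have the same law, and $\mathbb E[ww^T]=I$.
- **(P2)** For all symmetric $A$ and $u>0$, we have $\mathbb P(|w^TAw-\mathrm{Tr}A|>u\|A\|_F)\le C_0e^{-u/C_0}$.
- **(P3)** The law of each filter $(w_{j,i,r})_{i,r}$ gives no mass to hyperplanes, and $x_0$ has a nonzero channel at every position.

By (P3), almost surely no pre-activation is zero, so the Jacobians exist. Condition (P2) follows from the Hanson–Wright inequality. That inequality holds for independent sub-Gaussian entries [16] and for centered vectors with the convex concentration property [17]. The latter class includes Haar orthogonal filters scaled to unit entry variance [18].

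Throughout, $\delta,m,\alpha,\beta,C_0$ are fixed. Constants may depend on them, but not on $n$, the input, or any other feature of the weight laws.

## 4 Analysis of the Spectrum

### 4.1 Inspiration: A Level Set of the Moment Transform

This subsection is heuristic. Let $m=1$, and let $M$ be the moment transform of the spectrum of $G$. A new unit adds $tvv^T$ to $G$, where $v$ has covariance $G/c$ and $t\in\{t_1,t_2\}$. If $M(z)=y$, then $v^T(z-G)^{-1}v\approx ny/c$. To keep $M(z)=y$ after the update, $z$ must grow by the relative amount

$$\frac{t}{c-nyt}=\frac tc+O\Big(\frac n{c^2}\Big).$$

The first term does not depend on $y$ and only rescales the spectrum. The second changes its shape, and it is summable over all $c\ge n$. Summing both terms suggests the following definition.

**Definition 4.1.** For $\theta\in[0,1]$ and $y<1/t_*$ with $y\ne0$, let

$$\zeta_\theta(y)=\frac{1+y}{y}\prod_{i=1}^2\Big(\frac{1-\theta t_iy}{1-t_iy}\Big)^{t_i/2},\tag3$$

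$$\lambda_-(\theta)=\sup_{y<-1}\zeta_\theta(y),\qquad \lambda_+(\theta)=\inf_{0<y<1/t_*}\zeta_\theta(y).$$

Both numbers are positive and finite.

### 4.2 Main Theorems

**Theorem 4.1 (Infinite Depth).** *There is a constant $C$ such that, for all $n$, $k$ and $\epsilon\in(0,1)$, with probability at least $1-2\cdot9^{nm}e^{-\epsilon^2c_k/C}$,*

$$(1-\epsilon)\hat G_k\preceq\hat G_l\preceq(1+\epsilon)\hat G_k\qquad\text{for all }l\ge k.$$

*At every fixed $n$, the matrix $\hat G_l$ converges almost surely to a positive definite matrix $\hat G_\infty$.* (Proof: Appendix A.2)

**Theorem 4.2 (Spectrum and Edges).** *For each $\theta\in[0,1]$, there is a unique probability measure $\mu_\theta$ on $(0,\infty)$ such that*

$$M_{\mu_\theta}(\zeta_\theta(y))=y\qquad(-1<y<0).\tag4$$

*Almost surely as $n\to\infty$, the following hold for every sequence of depths $L_n\in\{0,1,\dots,\infty\}$ with $\theta_{L_n}\to\theta$.*

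1. *The eigenvalue distribution of $\hat G_{L_n}$ converges weakly to $\mu_\theta$.*
2. *If $\theta<1$, its smallest and largest eigenvalues converge to $\lambda_-(\theta)$ and $\lambda_+(\theta)$. These are the extreme points of the support of $\mu_\theta$.*

(Proof: Appendices A.3 and A.4)

Equivalently, $\mu_\theta$ has the S-transform

$$S_\theta(y)=\frac{1+y}{y\,\zeta_\theta(y)}=\prod_{i=1}^2\Big(\frac{1-t_iy}{1-\theta t_iy}\Big)^{t_i/2}.\tag5$$

The growth rate, kernel, image size, input and weight law do not appear in it.

**Theorem 4.3 (All Pairs of Layers).** *Fix $\epsilon>0$. W.o.p., simultaneously for all $0\le i\le L<\infty$, all $c_im$ singular values of $\sqrt{Z_i/Z_L}\;\partial x_L/\partial x_i$ lie in*

$$\big[\sqrt{\lambda_-(0)}-\epsilon,\ \sqrt{\lambda_+(0)}+\epsilon\big].$$

(Proof: Appendix A.5)

The interval is optimal by Theorem 4.2. In particular, the condition number stays bounded in depth at every gain.

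### 4.3 Activation Library

**Proposition 4.1.** *The measure $\mu_\theta$ has mean $1$ and variance $(1-\theta)(t_1^2+t_2^2)/2$. For $\theta<1$, Table 2 gives its edges in two cases. For every rectifier with $a=1$,*

$$3+2\sqrt2\le\sqrt{\lambda_+(0)/\lambda_-(0)}\le5+2\sqrt6.$$

*For ReLU with Kaiming initialization, $\mu_0$ has density*

$$\frac{\sqrt{10\lambda-\lambda^2-1}}{4\pi\lambda^2}\quad\text{on }[5-2\sqrt6,\ 5+2\sqrt6].$$

(Proof: Appendix A.6)

**Table 2. Limiting singular values of $J_L/\sqrt{Z_L}$ at gain $1$.**

| | ReLU | Identity or absolute value |
|---|---|---|
| Largest | $\sqrt3+\sqrt{2-2\theta}$ | $\sqrt2+\sqrt{1-\theta}$ |
| Smallest | $\sqrt3-\sqrt{2-2\theta}$ if $\theta\le\frac13$, otherwise $\sqrt\theta$ | $\sqrt2-\sqrt{1-\theta}$ if $\theta\le\frac12$, otherwise $\sqrt\theta$ |
| Ratio at $\theta=0$ | $5+2\sqrt6$ | $3+2\sqrt2$ |

The copied input alone gives the lower bound $\sqrt\theta$, which vanishes with depth. The positive limit at $\theta=0$ is therefore due to the computed channels.

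## 5 Comparison with Serial Networks

**Spectrum-Moments.** Consider leaky ReLU with negative slope $\gamma$, scaled to gain $1$. By Proposition 4.1, $\mu_0$ has mean $1$ and variance

$$1+\Big(\frac{1-\gamma^2}{1+\gamma^2}\Big)^2.$$

These are exactly the values that Chen et al. [5] obtain for one square Gaussian layer. In their metric, an infinitely deep dense block thus has effective depth one.

**Full Spectrum.** The two networks nevertheless differ sharply. A square ReLU layer has about half of its singular values equal to zero, whereas the dense block has limiting condition number below ten. The exact correspondence involves an inversion.

**Proposition 5.1 (Inverse Shallow Network).** *Let $f=\sqrt{2a}\,\mathrm{ReLU}$ with $a$ a positive integer, and let $\lambda\sim\mu_0$. Then $(1+2a)^{-a}\lambda^{-1}$ follows the limiting law of the squared Jacobian singular values of a serial fully-connected ReLU network with Gaussian Kaiming initialization, $n$ inputs, and $a$ layers of width $N\sim(2+1/a)n$.* (Proof: Appendix A.7)

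In this sense the effective depth is $-a$: it is set by the weight scale, and the layers act inversely. For $a=1$, the serial network is a single layer of width $3n$.

## 6 A Finite-Size Check

We report no experiments. As an independent check on (5), we compute the second spectrum-moment exactly in a special case.

**Proposition 6.1.** *Let $m=1$, let the weights be i.i.d. standard Gaussian, and put $b=(t_1^2+t_2^2)/2$. For all finite $n,\delta,L$, we have $\mathbb E\,\mathrm{tr}\,\hat G_L=1$ and*

$$\mathbb E\,\mathrm{tr}\,\hat G_L^2=\frac{n+2}3\prod_{l<L}\Big(1+\frac{\delta(3b-a^2)}{(c_l+a\delta)^2}\Big)-\frac{n-1}3\prod_{l<L}\Big(1-\frac{\delta a^2}{(c_l+a\delta)^2}\Big).$$

(Proof: Appendix A.8)

Since $\sum_{l<L}\delta/(c_l+a\delta)^2=(1-\theta_L)/n+O(n^{-2})$, the right side tends to $1+b(1-\theta)$. This agrees with Proposition 4.1.

## 7 Conclusion

A dense block with rectifiers stays well conditioned at every depth without depth-dependent initialization. Its limiting spectrum is explicit, has no outliers beyond its two edges, and for ReLU at integer gain is the inverse of a shallow network's spectrum. The results concern one block at initialization, with fixed growth rate and image size. They do not cover normalization layers, bottlenecks, zero padding or training.

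## References

[1] J. Pennington, S. Schoenholz, S. Ganguli, "Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice," NeurIPS, 2017.

[2] W. Tarnowski, P. Warchoł, S. Jastrzębski, J. Tabor, M. Nowak, "Dynamical isometry is achieved in residual networks in a universal way for any activation function," AISTATS, 2019.

[3] Z. Ling, X. He, R. Qiu, "Spectrum concentration in deep residual learning: a free probability approach," arXiv:1807.11694.

[4] G. Huang, Z. Liu, L. van der Maaten, K. Weinberger, "Densely connected convolutional networks," CVPR, 2017.

[5] Z. Chen, L. Deng, B. Wang, G. Li, Y. Xie, "A comprehensive and modularized statistical framework for gradient norm equality in deep neural networks," arXiv:2001.00254.

[6] L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, J. Pennington, "Dynamical isometry and a mean field theory of CNNs," ICML, 2018.

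[7] G. Yang, "Tensor programs III: neural matrix laws," arXiv:2009.10685.

[8] B. Collins, T. Hayase, "Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case," arXiv:2103.13466.

[9] K. Bhardwaj, G. Li, R. Marculescu, "How does topology influence gradient propagation and model performance of deep networks with DenseNet-type skip connections?" CVPR, 2021.

[10] E. Littwin, T. Galanti, L. Wolf, "On random kernels of residual architectures," arXiv:2001.10460.

[11] J. Batson, D. Spielman, N. Srivastava, "Twice-Ramanujan sparsifiers," SIAM J. Comput., 2012.

[12] N. Srivastava, R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," Ann. Probab., 2013.

[13] D. Chafaï, K. Tikhomirov, "On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence," Probab. Theory Relat. Fields, 2018.

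[14] S. Garelli, F. Leisen, L. Pratelli, P. Rigo, "Asymptotics of predictive distributions driven by sample means and variances," arXiv:2403.16828.

[15] B. Hanin, M. Nica, "Products of many large random matrices and gradients in deep neural networks," Commun. Math. Phys., 2020.

[16] M. Rudelson, R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," Electron. Commun. Probab., 2013.

[17] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," Electron. Commun. Probab., 2015.

[18] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge, 2019, Chapter 5.

[19] J. Mingo, R. Speicher, *Free Probability and Random Matrices*, Springer, 2017.

## Appendix A: Proofs

### A.1 One Layer: Useful Lemmas

We fix a layer, drop its index, and condition on all earlier layers. For a matrix $A$ indexed by channels and positions, let $A_{ii}$ be its $m\times m$ diagonal blocks and define the partial trace

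$$\langle A\rangle=\sum_iA_{ii}.$$

This map preserves $\preceq$, and $\|\langle A\rangle\|\le\|A\|_1$ for symmetric $A$.

**Lemma A.1.** *For any function $g$, with $\bar g=\frac12(g(t_1)+g(t_2))$,*

$$\mathbb E[K^Tg(D)K]=\frac{\delta\bar g}{c}I,\qquad\mathbb E\langle g(D)\rangle=\delta\bar g\,I.$$

*Proof.* Replacing $w$ by $-w$ preserves the outer product of each row of $K$ with itself. It also exchanges $t_1$ and $t_2$ in each diagonal entry of $D$. We may therefore replace $g(D)$ by $\bar gI$ in both expectations. Finally, $\mathbb E[K^TK]=(\delta/c)I$ by (P1). ∎

**Lemma A.2.** *Let $A$ be a symmetric matrix determined by the earlier layers.*

1. *If $\langle A\rangle\preceq sI$ with $s\in\mathbb R$, then $\mathbb E[KAK^T]\preceq(s/c)I$.*
2. *$\mathbb P\big(\|KAK^T-\mathbb E[KAK^T]\|>u\,\delta m\|A\|_F/c\big)\le(\delta m)^2C_0e^{-u/C_0}$.*
3. *If $A\succeq0$, then $\mathbb P\big(\mathrm{Tr}(KAK^T)>(1+u)\delta\,\mathrm{Tr}(A)/c\big)\le C_0e^{-u/C_0}$.*

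*Proof.* The entry of $KAK^T$ at $(j,p),(j',p')$ is

$$\frac1{c|\mathcal K|}\sum_{i,r,i',r'}w_{j,i,r}\,w_{j',i',r'}\,[A]_{(i,p+r),(i',p'+r')}.$$

Its mean is $\mathbf 1_{j=j'}(c|\mathcal K|)^{-1}\sum_r[\langle A\rangle]_{p+r,p'+r}$. Each translate of $\langle A\rangle$ is a conjugate by a permutation matrix, which gives part 1.

The entry is a quadratic form in $w$ of Frobenius norm at most $\|A\|_F/c$. Part 2 follows from (P2) and a union bound.

In part 3, the quadratic form is positive semidefinite. Its Frobenius norm is therefore at most its trace, which is its mean $\delta\,\mathrm{Tr}(A)/c$. Apply (P2). ∎

For real $z\neq0$ outside the spectrum of $G$, define

$$P(z)=J(z-G)^{-1}J^T.$$

Its $nm$ nonzero eigenvalues are $\tau=\lambda/(z-\lambda)$, where $\lambda$ ranges over the eigenvalues of $G$. Its eigenvectors do not depend on $z$. In particular,

$$z\,\partial_zP=-(P+P^2).\tag6$$

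Let $G'$ and $P'$ denote the matrices after the layer is added, at the same $z$.

**Lemma A.3.** *Let $qt_*<1$ and $g(t)=t/(1-qt)$. Put*

$$Q=KPK^T,\qquad U=\langle PK^Tg(D)KP\rangle+q\langle g(D)\rangle.$$

*Suppose that either $\sigma=1$ and $Q\preceq qI$, or $\sigma=-1$ and $qI\preceq Q\preceq0$. Then $z-G'$ is invertible and*

$$\sigma\langle P'\rangle\preceq\sigma(\langle P\rangle+U).$$

*Moreover, $z>\lambda_{\max}(G)$ implies $z>\lambda_{\max}(G')$.*

*Proof.* Let $V=FKJ$ and $R=(z-G)^{-1}$. Then $G'=G+V^TV$ and $VRV^T=FQF$. In both cases $I-FQF\succ0$, which gives the last claim by a Schur complement.

With $X=(I-FQF)^{-1}$, the Woodbury identity gives $(z-G')^{-1}=R+RV^TXVR$. By (1), the diagonal blocks of $P'$ on the old and new channels are

$$P+PK^TFXFKP\qquad\text{and}\qquad X-I.$$

Inversion reverses the order of positive definite matrices, so $\sigma X\preceq\sigma(I-qD)^{-1}$. It remains to use $F(I-qD)^{-1}F=g(D)$ and $(I-qD)^{-1}-I=qg(D)$. ∎

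### A.2 Proof of Theorem 4.1

By (1) and Lemma A.1, $\hat G_l$ is a martingale. Condition on the first $k$ layers, fix $v\ne0$, and put $X_l=v^T\hat G_lv$. Then

$$\frac{X_{l+1}}{X_l}=\frac{1+Y_l/c_l}{1+a\delta/c_l}=:1+\eta_l,\qquad Y_l=c_l\frac{\|F_lK_lJ_lv\|^2}{\|J_lv\|^2}.$$

Given the past, $Y_l$ has mean $a\delta$. By Lemma A.2(3), it has an exponential tail with fixed constants.

Both $|\eta_l|$ and $|\log(1+\eta_l)|$ are at most $(Y_l+a\delta)/c_l$. For $|p|\ge1$, Taylor's formula gives

$$(1+\eta_l)^p\le1+p\eta_l+\frac{p^2(Y_l+a\delta)^2}{c_l^2}\,e^{3|p|(Y_l+a\delta)/c_l}.$$

Hence, for a constant $C_1$, the conditional mean of $(1+\eta_l)^p$ is at most $\exp(C_1p^2/c_l^2)$ whenever $1\le|p|\le c_l/C_1$.

For $1\le p\le c_k/C_1$, the two processes

$$(X_l/X_k)^{\pm p}\exp\Big(-C_1p^2\sum_{k\le j<l}c_j^{-2}\Big)$$

are therefore nonnegative supermartingales. Since $\sum_{j\ge k}c_j^{-2}\le2/c_k$, the maximal inequality yields

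$$\mathbb P\Big(\sup_{l\ge k}|\log(X_l/X_k)|>\epsilon/4\Big)\le2\exp\big(-p\epsilon/4+2C_1p^2/c_k\big).$$

Taking $p=\epsilon c_k/(16C_1)$ gives the bound $2\exp(-\epsilon^2c_k/(128C_1))$. If this $p$ is below $1$, the bound exceeds $1$ and holds trivially.

Apply this to $v=\hat G_k^{-1/2}e$, where $e$ ranges over a $\frac14$-net of the unit sphere with at most $9^{nm}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. With the stated probability, we obtain for all $l\ge k$

$$\|\hat G_k^{-1/2}\hat G_l\hat G_k^{-1/2}-I\|\le2(e^{\epsilon/4}-1)\le\epsilon.$$

Finally, a positive semidefinite martingale converges almost surely. Taking $\epsilon=\frac12$ and $k\to\infty$ shows that its limit is positive definite. ∎

### A.3 The Matrix-Valued Barrier

Let $M_l$ be the moment transform of the eigenvalue distribution of $\hat G_l$.

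**Proposition A.4.** *Fix $y$ and $\epsilon>0$. W.o.p., for all $l\in\{0,1,\dots,\infty\}$:*

- **(A)** *if $0<y<1/t_*$, then $\lambda_{\max}(\hat G_l)\le(1+\epsilon)\zeta_{\theta_l}(y)$;*
- **(B)** *if $y<-1$, then $\lambda_{\min}(\hat G_l)\ge(1-\epsilon)\zeta_{\theta_l}(y)$;*
- **(C)** *if $-1<y<0$, then $|M_l(\zeta_{\theta_l}(y))-y|\le\epsilon$.*

*Proof.* We first treat the $O(n)$ layers with $c_l\le Tn$, for an arbitrary fixed $T$. We take $n$ large, and constants may also depend on $y,\epsilon,T$.

Set $\sigma=1$ in case (A) and $\sigma=-1$ in case (B). In case (C), run the argument once with each sign.

**① Construction.** Let $y_0=y-\sigma\epsilon_0$, where $\epsilon_0>0$ is small enough that $y_0$ belongs to the same case as $y$. We construct numbers $z_l$ and matrices $P_l=J_l(z_l-G_l)^{-1}J_l^T$ such that $\|P_l\|_F\le n^{0.6}$ and the following hold.

| Case | Position of $z_l$ | Nonzero eigenvalues of $P_l$ |
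|---|---|---|
| (A) | $z_l>\lambda_{\max}(G_l)$ | $\tau>0$ |
| (B) | $0<z_l<\lambda_{\min}(G_l)$ | $\tau<-1$ |
| (C) | $z_l<0$ | $-1<\tau<0$ |

Start from $z_0=1+1/y_0$, so that $P_0=y_0I$. Step $l$ has three moves and uses

$$q_l=\frac{ny}{c_l},\qquad h_l=\frac\delta2\sum_{i=1}^2\frac{t_i}{c_l-nyt_i}\in(0,C/n].$$

*Advance.* Replace $z_l$ by $(1+h_l)z_l$, and call the resulting matrix $\tilde P_l$. Each eigenvalue $\tau$ becomes $\tilde\tau=\tau/(1+h_l(1+\tau))$. Since $|h_l(1+\tau)|\le\frac12$, no eigenvalue of $G_l$ is crossed, and $\|\tilde P_l\|_F\le2n^{0.6}$. The same formula gives the exact identities

$$P_l-\tilde P_l=h_l\tilde P_l(I+P_l)=h_l(\tilde P_l+\tilde P_l^2)+h_l^2\tilde P_l^2(I+P_l).$$

Consequently,

$$\|P_l-\tilde P_l\|_1\le Cn^{0.2},\qquad\|P_l-\tilde P_l-h_l(\tilde P_l+\tilde P_l^2)\|_1\le Cn^{-0.2}.\tag7$$

*Add the layer.* Let $Q_l=K_l\tilde P_lK_l^T$. We say that the step *succeeds* if $\sigma(Q_l-q_lI)\preceq0$. Otherwise we stop the construction.

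Let $U_l$ be the matrix of Lemma A.3 formed from $\tilde P_l$ and $q_l$. It is defined whether or not the step succeeds. When $\sigma=-1$, we have $\tilde P_l\preceq0$ and hence $Q_l\preceq0$. On success, the lemma thus applies and gives

$$\sigma\langle P_l'\rangle\preceq\sigma(\langle\tilde P_l\rangle+U_l).\tag8$$

The position of $z$ in the table is preserved. In case (A) this is part of the lemma, and in case (B) it follows from $G_{l+1}\succeq G_l$.

*Retreat.* If $\|P_l'\|_F>n^{0.6}$, multiply $z$ by $e^{\sigma s}$ and increase $s$ from $0$ until the Frobenius norm first equals $n^{0.6}$. Call this value $s_l$, and set $s_l=0$ if no retreat is needed. This defines $z_{l+1}$ and $P_{l+1}$.

Case (C) needs no retreat, because the norm is at most $\sqrt{nm}$. In cases (A) and (B), $z$ moves away from the spectrum and the norm tends to $0$ and $\sqrt{nm}$, respectively. So $s_l$ is finite. In these two cases $P+P^2\succeq0$, and (6) gives

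$$\sigma\langle P_{l+1}\rangle=\sigma\langle P_l'\rangle-\Delta_l,\qquad\Delta_l=\int_0^{s_l}\langle P+P^2\rangle\,ds\succeq0.\tag9$$

During a retreat, $\mathrm{Tr}(P+P^2)\ge\|P\|_F^2-\sqrt{nm}\,\|P\|_F\ge\frac12n^{1.2}$. Therefore

$$s_l\le2n^{-1.2}\,\mathrm{Tr}\,\Delta_l.\tag{10}$$

**② The potential.** Define the $m\times m$ matrix

$$\Phi_l=\sigma(\langle P_l\rangle-nyI),\qquad\Phi_0=-\epsilon_0nI.$$

Let $\mathbb E_l$ denote expectation given the first $l$ layers. These layers determine $\tilde P_l$, so Lemma A.1 gives exactly

$$\mathbb E_lU_l=h_l(\langle\tilde P_l^2\rangle+nyI).$$

The quadratic term here cancels the one in (7). Put $\xi_l=U_l-\mathbb E_lU_l$, with $\xi_l=0$ if an earlier step has failed. Combining (7), (8) and (9), every successful step satisfies

$$\Phi_{l+1}\preceq(1-h_l)\Phi_l+\sigma\xi_l-\Delta_l+Cn^{-0.2}I.$$

Let $\Pi_l=\prod_{j<l}(1-h_j)$. These numbers are deterministic and lie in $[\kappa,1]$ for a constant $\kappa>0$. If all steps before $l$ succeed, iteration gives

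$$\frac{\Phi_l}{\Pi_l}+\sum_{j<l}\frac{\Delta_j}{\Pi_{j+1}}\preceq(-\epsilon_0n+Cn^{0.8})I+\sigma\sum_{j<l}\frac{\xi_j}{\Pi_{j+1}}.\tag{11}$$

**③ Every step succeeds.** We have $\|U_l\|\le C(1+\mathrm{Tr}(K_l\tilde P_l^2K_l^T))$. By Lemma A.2(3), each entry of $\xi_l$ has $L^p$ norm at most $C_pn^{0.2}$, for every $p\ge2$.

The last sum in (11) is a martingale with $O(n)$ terms. Applied entrywise, the Burkholder and Doob inequalities bound the $L^p$ norm of its running maximum by $C_pn^{0.7}$. By Markov's inequality, w.o.p. its norm never exceeds $n^{0.8}$.

Lemma A.2(2) with $u=n^{0.1}$ also shows that, w.o.p., every step that is reached satisfies

$$\|Q_l-\mathbb E_lQ_l\|\le Cn^{-0.3}.\tag{12}$$

Work on these two events, and suppose that all steps before $l$ succeed. The right side of (11) is at most $-\frac12\epsilon_0nI$, so

$$\Phi_l\preceq-\tfrac12\kappa\epsilon_0nI.\tag{13}$$

By (7) and Lemma A.2(1) applied to $\sigma\tilde P_l$,

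$$\sigma(\mathbb E_lQ_l-q_lI)\preceq-\frac{\kappa\epsilon_0}{3T}I.$$

By (12), step $l$ succeeds too. Induction shows that all steps succeed and that (13) holds throughout.

**④ Location of the barrier.** In cases (A) and (B), we have $\sigma P_l\succeq0$, so $\Phi_l\succeq-n|y|I$. Then (11) gives $\sum_j\mathrm{Tr}\,\Delta_j\le Cn$, and (10) gives $\sum_js_j\le Cn^{-0.2}$.

In all three cases, comparison with an integral yields

$$\sum_{j<l}\log(1+h_j)=\sum_{i=1}^2\frac{t_i}2\log\frac{\theta_l^{-1}-t_iy}{1-t_iy}+O(1/n).$$

Together with (2), this shows that

$$\frac{z_l}{Z_l}=\frac{1+1/y_0}{1+1/y}\,\zeta_{\theta_l}(y)\,\big(1+O(n^{-0.2})\big).\tag{14}$$

For small $\epsilon_0$, claims (A) and (B) follow from the position of $z_l$.

In case (C), the trace of (13) gives $\sigma(M_l(z_l/Z_l)-y)\le0$. For $z<0$, the function $\lambda/(z-\lambda)$ is $\frac14$-Lipschitz in $\log(\lambda/|z|)$. Thus (14), used with both signs of $\sigma$, proves (C).

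**⑤ The remaining layers.** Fix a small $\epsilon'>0$. Let $k$ be the last index with $c_k\le Tn$, and choose $T$ so large that two conditions hold for large $n$:

- The conclusion of Theorem 4.1 at $k$, with accuracy $\epsilon'$, fails with probability at most $2e^{-n}$.
- $|\zeta_\theta(y)/\zeta_0(y)-1|\le\epsilon'$ for all $\theta\le\theta_k$.

For $k\le l\le\infty$, each ordered eigenvalue of $\hat G_l$ is then within a factor $1\pm\epsilon'$ of the corresponding eigenvalue of $\hat G_k$. The three claims pass from $k$ to $l$ with an additional error $O(\epsilon')$, whose implied constant is absolute. Since the accuracies were arbitrary, the proposition follows. ∎

### A.4 Proof of Theorem 4.2

By the Borel–Cantelli lemma, almost surely Proposition A.4 holds for each rational $y$ and $\epsilon$ once $n$ is large. This event does not depend on the sequence $L_n$.

**Limiting Law.** By (A) and (B), the spectra eventually lie in a fixed compact subset of $(0,\infty)$. By (C) and continuity, every subsequential limit satisfies (4).

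The function $\zeta_\theta$ maps $(-1,0)$ onto $(-\infty,0)$. Hence (4) determines the Stieltjes transform $(1+M(z))/z$ on the negative axis, and so determines the measure. Every $\theta\in[0,1]$ arises from some sequence of depths. This proves existence, uniqueness and part 1.

**Edges.** Claims (A) and (B) give

$$\limsup\lambda_{\max}(\hat G_{L_n})\le\lambda_+(\theta),\qquad\liminf\lambda_{\min}(\hat G_{L_n})\ge\lambda_-(\theta).$$

Let $e_-$ and $e_+$ be the extreme points of the support of $\mu_\theta$, with $\theta<1$. By weak convergence, it suffices to prove $e_+\ge\lambda_+(\theta)$ and $e_-\le\lambda_-(\theta)$.

For the upper edge, consider

$$\psi(v)=\int\frac{\lambda v}{1-\lambda v}\,d\mu_\theta(\lambda),\qquad v<1/e_+.$$

This function is real analytic with positive derivative, and its range is $(-1,y_+)$ for some $y_+\in(0,\infty]$. By (4), its inverse equals $1/\zeta_\theta$ on $(-1,0)$. The function $1/\zeta_\theta$ extends analytically through $0$, so the two agree on $(-1,\min(y_+,1/t_*))$.

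For $y>0$, the inverse of $\psi$ is positive and increasing. However, $1/\zeta_\theta(y)\to0$ as $y\uparrow1/t_*$, because $\theta<1$. Therefore $y_+<1/t_*$, and $e_+=\zeta_\theta(y_+)\ge\lambda_+(\theta)$.

For the lower edge, $M_{\mu_\theta}$ is real analytic with negative derivative on $(-\infty,e_-)$. Since $e_->0$ and $M_{\mu_\theta}(0)=-1$, its range is $(y_-,0)$ for some $y_-\in[-\infty,-1)$. Its inverse equals $\zeta_\theta$ on $(-1,0)$, and hence on all of $(y_-,0)$. Thus

$$e_-=\lim_{y\downarrow y_-}\zeta_\theta(y)\le\lambda_-(\theta).\qquad∎$$

### A.5 Proof of Theorem 4.3

By (3), we have $\zeta_\theta(y)\le\zeta_0(y)$ for $0<y<1/t_*$, and $\zeta_\theta(y)\ge\zeta_0(y)$ for $y<-1$. Apply (A) and (B) at two fixed values of $y$ that nearly attain $\lambda_+(0)$ and $\lambda_-(0)$. This proves the claim for $i=0$ and all $L$.

Given the first $i$ layers, the remaining layers form a dense block with $c_i$ input channels and normalization $Z_L/Z_i$. Its input contains $x_0$, so (P3) holds. The claim for this $i$ therefore fails with probability at most $C_pc_i^{-p}$. Summing over $i$ gives $O(n^{1-p})$ for every $p>1$. ∎

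### A.6 Proof of Proposition 4.1

**Moments.** A measure with moments $m_1,m_2$ has $S(y)=m_1^{-1}-(m_2-m_1^2)m_1^{-3}y+O(y^2)$. Comparison with (5) gives the mean and variance.

**Table 2.** With $t=2$ for ReLU and $t=1$ for the other column,

$$\zeta_\theta(y)=\frac{(1+y)(1-\theta ty)}{y(1-ty)}.$$

The equation $\zeta_\theta(y)=z$ becomes

$$t(\theta-z)y^2+By-1=0,\qquad B=z-1+\theta t.\tag{15}$$

A critical point of $\zeta_\theta$ is a double root, so it satisfies $B^2=4t(z-\theta)$ and $y=2/B$. The two candidates are

$$z_\pm=\big(\sqrt{1+t}\pm\sqrt{t(1-\theta)}\big)^2,\qquad B_\pm=2t\pm2\sqrt{t(1+t)(1-\theta)}.$$

On $(0,1/t)$, the function diverges at both ends. Its minimum is a critical point with $B>2t$, so $\lambda_+=z_+$.

On $(-\infty,-1)$, its boundary limits are $\theta$ and $0$. There is a critical point exactly when $-2<B_-<0$, that is, when $\theta<1/(1+t)$. Its value is $z_-\ge\theta$. Thus $\lambda_-=z_-$ in that case, and $\lambda_-=\theta$ otherwise.

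Solving (15) with $t=2$ and $\theta=0$, and applying Stieltjes inversion to $(1+y)/z$, gives the stated density.

**General Rectifiers.** At gain $1$, write $\{t_1,t_2\}=\{1+s,1-s\}$ with $s\in[0,1]$. We have

$$\log\frac{\zeta_0(y)}{1+1/y}=-\frac12\sum_{i=1}^2t_i\log(1-t_iy).$$

The function $t\mapsto-t\log(1-ty)$ is convex for $y>0$ and concave for $y<0$. Also, the interval $(0,1/t_*)$ shrinks as $s$ grows. Hence $\lambda_+(0)$ is nondecreasing in $s$ and $\lambda_-(0)$ is nonincreasing. The endpoints $s=0$ and $s=1$ are the two columns of Table 2. ∎

### A.7 Proof of Proposition 5.1

Let $\nu$ be the law of $1/\lambda$. Then $M_\nu(1/z)=-1-M_{\mu_0}(z)$, so $S_\nu(y)=1/S_0(-1-y)$ on $(-1,0)$. Here $S_0(y)=(1-2ay)^a$, and therefore

$$S_\nu(y)=(1+2a)^{-a}(1+\rho y)^{-a},\qquad\rho=\frac{2a}{1+2a}.$$

Thus $(1+2a)^{-a}\lambda^{-1}$ has S-transform $(1+\rho y)^{-a}$.

Now consider the serial network. The event that some layer is entirely inactive has exponentially small probability and can be ignored. Given a nonzero layer input, flipping the sign of a weight row preserves its outer product and switches its unit on or off. The activation indicators are therefore fair coins, independent of these outer products.

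Each layer consequently acts in law by

$$G\mapsto G^{1/2}WG^{1/2},\qquad W=\frac2N\sum_{j\le N'}g_jg_j^T,$$

where $N'\sim\mathrm{Bin}(N,\frac12)$ and the $g_j\sim\mathcal N(0,I_n)$ are independent of each other and of the past. The spectrum of $W$ tends to the Marchenko–Pastur law with ratio $\lim 2n/N=\rho$, whose S-transform is $(1+\rho y)^{-1}$. An independent orthogonally invariant factor is asymptotically free of $G$, so the S-transforms multiply [19]. After $a$ layers we obtain $(1+\rho y)^{-a}$. ∎

### A.8 Proof of Proposition 6.1

The mean follows from the martingale property. Given the past,

$$G'=G+\frac1c\sum_{j\le\delta}d_jv_jv_j^T,$$

where the pairs $(d_j,v_j)$ are independent and $v_j\sim\mathcal N(0,G)$. By the sign flip, $d_j$ equals $t_1$ or $t_2$ with equal probability, independently of $v_jv_j^T$.

Put $u=(\mathrm{Tr}\,G)^2+2\,\mathrm{Tr}\,G^2=\mathbb E\|v_j\|^4$ and $r=(1+a\delta/c)^2$. Expanding the squares gives

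$$\mathbb E(\mathrm{Tr}\,G')^2=r(\mathrm{Tr}\,G)^2+\frac\delta{c^2}\big(bu-a^2(\mathrm{Tr}\,G)^2\big),$$

$$\mathbb E\,\mathrm{Tr}\,G'^2=r\,\mathrm{Tr}\,G^2+\frac\delta{c^2}\big(bu-a^2\,\mathrm{Tr}\,G^2\big).$$

In expectation, one layer multiplies $u$ by $r+\delta(3b-a^2)/c^2$. It multiplies $\tilde u=(\mathrm{Tr}\,G)^2-\mathrm{Tr}\,G^2$ by $r-\delta a^2/c^2$. Initially $u=n(n+2)$ and $\tilde u=n(n-1)$. Since $\mathrm{Tr}\,G^2=(u-\tilde u)/3$, division by $nZ_L^2$ proves the formula. ∎
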